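# A Short Proof of the Rubinov–Gasimov Scalar Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinov and Gasimov characterized weakly minimal points for preferences given by closed strongly star-shaped conic sets by the value of a scalar dual problem. We give a short self-contained proof, based on counting the boundary points on a line and on one estimate of the dual function. The theorem applies to a feasible point when the perturbation function is lower semicontinuous at the origin. The shift in the objective may be any negative number, or any lower bound of the scalarized objective on the feasible set. For a negative shift no boundedness assumption is needed.

**Key words.** nonlinear penalization, scalar duality, strongly star-shaped sets, weak minimality.

## 1. Introduction

A closed conic set $K$ defines a preference relation by $y\geqslant_K y'\iff y-y'\in K$. If $K$ is not convex, this relation is not transitive. For example, $K=\{y\in\mathbb R^2:\max(y_1,y_2)\geqslant0\}$ accepts an alternative that is at least as good in one of two criteria. Rubinov and Gasimov [5] developed a scalarization and a duality theory for such preferences when $K$ is strongly star-shaped. Their concluding theorem [5, Theorem 8.2] concerns a vector problem whose scalarized perturbation function is lower semicontinuous at the origin. It recognizes the weakly minimal feasible points by the value of a nonlinear penalty dual.

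The proof in [5] imports three results: strongly star-shaped sets are star-shaped [4], their Minkowski gauges are continuous [4], and lower semicontinuity of the perturbation function closes the duality gap (see [6, 7]). It then passes through a representation theorem for scalarizing functions and through the complement of $\operatorname{int}K$.

The geometric part can also be obtained from the nonconvex separation theory of Gerth and Weidner [3]; see also Weidner [8] and Flores-Bazán and Hernández [2]. On that route one must first derive the inclusion $K+tu\subset\operatorname{int}K$, $t>0$, from strong star-shapedness, where $u$ is the direction of scalarization. One then applies a theorem on level sets, such as [8, Theorem 1], and finally the duality gap theorem.

We show that these intermediate results can be bypassed. The boundary of $K$ is itself conic, so the definition of strong star-shapedness allows at most one boundary point on a line parallel to $u$. Connectedness of intervals then gives all that is needed about the scalarizing function. One two-sided inequality replaces the duality gap theorem. The whole proof consists of Propositions 3.1, 4.1 and 5.1 and the few lines following Theorem 5.1, and it uses none of the cited results.

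The level set description in Proposition 3.1 is of the type known from [3, 8]. The rescaling in its proof occurs in [5, Proposition 2.1], where it is applied to $K$ rather than to its boundary. Splitting points according to their constraint violation, as in Proposition 5.1, is a standard device of penalty theory; see [6, 7], and [1] for a recent treatment of linear penalties. Our contribution is the direct route from the definitions to the theorem.

Section 2 contains the definitions. Section 3 deals with the scalarizing function, Section 4 with the vector problem, and Section 5 with duality. At the end of Section 5 we compare our statement with the one printed in [5]. That statement must be read with a feasible point, and it can fail when the shift is zero.

## 2. Preliminaries

Let $Y$ be a real Banach space. A set $K\subset Y$ is *conic* if $\lambda K\subset K$ for all $\lambda>0$. Multiplication by $\lambda>0$ is then a homeomorphism of $Y$ that maps $K$ onto itself. Hence the interior $\operatorname{int}K$ and the boundary $\operatorname{bd}K$ are also conic.

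Let $K$ be closed and conic. As in [5], $U(K)$ denotes the set of points $u\in\operatorname{int}K$ such that:

(U1) each ray starting at $u$ contains at most one point of $\operatorname{bd}K$;

(U2) no line $\{\lambda u-y:\lambda\in\mathbb R\}$, $y\in Y$, is contained in $K$.

Condition (U1) says that $K$ is strongly star-shaped with respect to $u$. We write $\mathcal K(Y)$ for the class of closed conic sets $K\subset Y$ with $U(K)\neq\emptyset$. For $K\in\mathcal K(Y)$ and $u\in U(K)$ put
$$
p_{u,K}(y)=\inf\{\lambda\in\mathbb R:\lambda u-y\in K\},\qquad y\in Y .
$$

Let $\mathcal H$ be the class of functions $h:\mathbb R^2_+\to\mathbb R$ that are nondecreasing in each variable, are positively homogeneous of degree one, and satisfy
$$
h(1,0)=1,\qquad \lim_{s\to+\infty}h(1,s)=+\infty .
$$
Continuity of $h$ is not assumed.

## 3. The Function $p_{u,K}$

**PROPOSITION 3.1.** *Let $K\in\mathcal K(Y)$, $u\in U(K)$ and $y\in Y$. Then $p_{u,K}(y)$ is finite, and the point $\lambda u-y$ lies in $\operatorname{int}K$, in $\operatorname{bd}K$ or outside $K$ according as $\lambda$ is greater than, equal to or less than $p_{u,K}(y)$.*

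*Proof.* Suppose that $a$ and $a+tu$ both lie in $\operatorname{bd}K$ for some $t>0$. Since $\operatorname{bd}K$ is conic, it also contains
$$
\frac{a+tu}{1+t}=u+\frac{a-u}{1+t}.
$$
As $a\ne u$, this is a second boundary point on the ray from $u$ through $a$, contrary to (U1). So $\lambda u-y\in\operatorname{bd}K$ for at most one $\lambda$.

By (U2), $\lambda_0u-y\notin K$ for some $\lambda_0$. On the other hand, $\lambda u-y=\lambda(u-y/\lambda)\in\operatorname{int}K$ for all large $\lambda$. A connected set that misses $\operatorname{bd}K$ lies either in $\operatorname{int}K$ or outside $K$. Hence the line does meet $\operatorname{bd}K$, at a unique parameter $\lambda_*$, and $\lambda_*>\lambda_0$. For the same reason the half-line $\lambda>\lambda_*$ lies in $\operatorname{int}K$, and the half-line $\lambda<\lambda_*$ lies outside $K$. Thus $\lambda_*=p_{u,K}(y)$. $\square$

Taking $\lambda=0$, we obtain
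$$
p_{u,K}(y)<0\iff -y\in\operatorname{int}K,\qquad\quad p_{u,K}(y)\leqslant0\iff -y\in K. \tag{3.1}
$$
In particular $p_{u,K}(0)=0$. Indeed, $0\in K$ because $K$ is closed, while $0\in\operatorname{int}K$ would give $K=Y$, contrary to (U2).

## 4. Vector Optimization

Let $X$ be a set, let $Y$ and $Z$ be real Banach spaces, and let $K\in\mathcal K(Y)$, $L\in\mathcal K(Z)$. Given mappings $F:X\to Y$ and $G:X\to Z$, consider the problem $P(F,G)$ of finding a weakly minimal value of $F$ on the feasible set
$$
X_0=\{x\in X:-G(x)\in L\}.
$$
Thus $\bar x\in X_0$ is a *solution* of $P(F,G)$ if there is no $x\in X_0$ with $F(\bar x)-F(x)\in\operatorname{int}K$. Since $\operatorname{int}K$ is open, replacing $F(X_0)$ by its closure, as is done in [5], gives the same notion.

Fix $\bar x\in X_0$, $u\in U(K)$ and $v\in U(L)$, and put
$$
\varphi(x)=p_{u,K}\big(F(x)-F(\bar x)\big),\qquad g(x)=p_{v,L}\big(G(x)\big).
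$$
We call $\nu\in\mathbb R$ an *admissible shift* if either $\nu<0$ or $\varphi\geqslant\nu$ on $X_0$. Since $\varphi(\bar x)=0$, every admissible shift satisfies $\nu\leqslant0$. The objective function of [5, (7.6)] is
$$
f(x)=\max\{\varphi(x)-\nu,\,0\}+1,\qquad x\in X. \tag{4.1}
$$

**PROPOSITION 4.1.** *We have $X_0=\{x:g(x)\leqslant0\}$. For $\bar x\in X_0$ and an admissible shift $\nu$, the following are equivalent:*

1. *$\bar x$ is a solution of $P(F,G)$;*
2. *$\varphi\geqslant0$ on $X_0$;*
3. *$\inf_{X_0}f=1-\nu$.*

*Proof.* The description of $X_0$ and the equivalence of (1) and (2) are the two parts of (3.1). Next,
$$
f-(1-\nu)=\max\{\varphi,\nu\},
$$
and this function vanishes at $\bar x$. It is negative at $x\in X_0$ if and only if $\varphi(x)<0$, because $\varphi(x)<0$ forces an admissible $\nu$ to be negative. So (2) and (3) are equivalent. $\square$

*Remark 4.1.* Proposition 4.1 gives the scalarization results [5, Theorems 7.2 and 7.3] for feasible points and admissible shifts. If $F(\bar x)\in U(K)$, the choice $u=F(\bar x)$ gives $\varphi(x)=p_{u,K}(F(x))-1$, and we recover [5, Theorem 7.1].

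## 5. Scalar Duality

Keep the notation of Section 4, let $h\in\mathcal H$, and write $g^+=\max\{g,0\}$. The *perturbation function* and the *dual function* are
$$
\beta(t)=\inf\{f(x):g(x)\leqslant t\},\qquad q(d)=\inf_{x\in X}h\big(f(x),\,d\,g^+(x)\big),\qquad t,d\geqslant0 .
$$
The function $\beta$ is finite and nonincreasing, and $\beta(0)=\inf_{X_0}f$.

**PROPOSITION 5.1.** *For all $t,d\geqslant0$,*
$$
\min\{\beta(t),\,h(1,dt)\}\ \leqslant\ q(d)\ \leqslant\ \beta(t)\,h(1,dt). \tag{5.1}
$$

*Proof.* Recall that $f\geqslant1$. If $g(x)\leqslant t$, then $0\leqslant g^+(x)\leqslant tf(x)$, so
$$
f(x)=h\big(f(x),0\big)\leqslant h\big(f(x),dg^+(x)\big)\leqslant f(x)\,h(1,dt).
$$
If $g(x)>t$, then $h(f(x),dg^+(x))\geqslant h(1,dt)$. Taking infima gives both inequalities. $\square$

**THEOREM 5.1** (Rubinov and Gasimov [5, Theorem 8.2]). *Let $K\in\mathcal K(Y)$, $L\in\mathcal K(Z)$, $u\in U(K)$, $v\in U(L)$ and $h\in\mathcal H$. Let $\bar x\in X_0$, and let $\nu$ be either a negative number or a lower bound of $\varphi$ on $X_0$. Assume that $\beta$ is lower semicontinuous at the origin. Then $\bar x$ is a solution of $P(F,G)$ if and only if*
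$$
\sup_{d\geqslant0}\ \inf_{x\in X}h\big(f(x),\,d\,g^+(x)\big)=1-\nu . \tag{5.2}
$$

*Proof.* Let $V=\sup_{d\geqslant0}q(d)$. The upper bound in (5.1) with $t=0$ gives $V\leqslant\beta(0)$. The lower bound, with $t>0$ fixed and $d\to+\infty$, gives $V\geqslant\beta(t)$. Letting $t\downarrow0$ and using lower semicontinuity, we get $V=\beta(0)$. By Proposition 4.1, $\beta(0)=1-\nu$ if and only if $\bar x$ is a solution. $\square$

The proof is now complete. The remaining remarks and examples concern the hypotheses.

*Remark 5.1.* Suppose that $h(1,s)\to1$ as $s\downarrow0$, and make no semicontinuity assumption on $\beta$. Letting $t\downarrow0$ in the upper bound of (5.1), and using $V\geqslant\beta(t)$ for $t>0$, we get
$$
V=\lim_{t\downarrow0}\beta(t)\leqslant\beta(0)\leqslant1-\nu .
$$
So for such $h$, a feasible $\bar x$ and an admissible $\nu$, equality (5.2) holds exactly when $\bar x$ is a solution and $\beta$ is lower semicontinuous at the origin.

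*Remark 5.2.* In [5] the set $\{F(x)-F(\bar x):x\in X_0\}$ is assumed to be bounded from below, and $\nu$ is chosen so that
$$
F(x)-F(\bar x)\geqslant_K\nu u\qquad\text{for all }x\in X_0. \tag{5.3}
$$
At $x=\bar x$ this says $-\nu u\in K$, so $\nu\leqslant0$ by Proposition 3.1. Theorem 5.1 covers every $\nu<0$, without boundedness and without (5.3).

If $\nu=0$, then $1\leqslant q(d)\leqslant f(\bar x)=1$, so (5.2) always holds. The asserted equivalence is then true exactly when $\bar x$ is a solution, that is, exactly when the shift $0$ is admissible. Thus Theorem 5.1 contains every true instance of [5, Theorem 8.2] at a feasible point.

For convex $K$ we have $K\cap(-\operatorname{int}K)=\emptyset$, and (5.3) with $\nu=0$ implies admissibility. For nonconvex $K$ it need not, as the next example shows.

**EXAMPLE 5.1.** Let $K=\{y\in\mathbb R^2:\max(y_1,y_2)\geqslant0\}$ and $u=(1,1)$. Then $u\in U(K)$ and $p_{u,K}(y)=\min(y_1,y_2)$. Take
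$$
X=\{0,1\},\qquad G\equiv0,\qquad F(0)=(0,0),\qquad F(1)=(1,-1),\qquad \bar x=0 .
$$
Condition (5.3) holds with $\nu=0$. For this shift $f$, $\beta$ and $q$ are identically $1$, so (5.2) holds. Yet $\varphi(1)=-1$, so $\bar x$ is not a solution. The step of [5] that fails here is the passage from (5.3) to $\varphi\geqslant\nu$ on $X_0$.

**EXAMPLE 5.2.** The statement in [5] is written for $\bar x\in X$, but the construction preceding it uses $\bar x\in X_0$. Feasibility is necessary. Let $K=L=\mathbb R_+$, $u=v=1$, $X=\{0,1\}$, $F\equiv0$, $G(x)=x$ and $\nu=-1$. For the infeasible point $\bar x=1$, the functions $f$, $\beta$ and $q$ are identically $2$, so (5.2) holds.
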